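# On the sample complexity of conditional independence testing with an unknown support boundary, with application to causal discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamshidi, Ganassali and Kiyavash bound the sample complexity of testing $I(X;Y\mid \mathbf Z)=0$ against $I(X;Y\mid \mathbf Z)>I_{\min}$ by $O(I_{\min}^{-2}\log^2(1/\alpha))$. They assume that the joint density and three of its marginals are smooth and bounded below on compact supports. We study what happens when this is assumed of the joint density alone, and the range of $Y$ ends at an unknown $\gamma$-Hölder boundary, $\gamma\ge1$. For $k\ge2$ conditioning variables, a sufficiently smooth density, and an error probability $\alpha$ that is not exponentially small, the minimax sample complexity is, up to constants,
$$\Big(I_{\min}^{-(4\gamma+k-1)/\gamma}\,\log(1/\alpha)\Big)^{\frac{\gamma+k}{4\gamma+2k-1}}.$$
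For a Lipschitz boundary and $k=2$ this is $I_{\min}^{-15/7}\log^{3/7}(1/\alpha)$, and the exponent of $1/I_{\min}$ grows linearly in $k$. The lower bound uses only uniform distributions, so no amount of smoothness of the joint density restores the quadratic guarantee. It extends to every causal discovery algorithm, constraint-based or not.

## 1 Introduction

Constraint-based causal discovery reconstructs a graph from conditional independence (CI) tests, and its sample size is dictated by those tests. For continuous variables, no valid CI test has power unless the distribution is restricted (Shah and Peters, 2020). It therefore matters which restrictions a guarantee really needs.

Jamshidi, Ganassali and Kiyavash (2023), henceforth JGK, work with densities that are $\beta$-Hölder and bounded below on a compact support. Their test thresholds a Von Mises estimate of the conditional mutual information. When $\beta$ exceeds half the dimension, their Corollary 2 states that $O(I_{\min}^{-2}\log^2(1/\alpha))$ samples suffice. The exponent does not depend on the dimension.

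That corollary places its assumption on $p_{X,Y,\mathbf Z}$ and also on $p_{X,\mathbf Z}$, $p_{Y,\mathbf Z}$ and $p_{\mathbf Z}$. On a cube the marginals inherit it from the joint density. In a structural equation with bounded noise, however, the range of a variable moves with its parents, and the marginals need not inherit it. We ask whether the guarantee survives with an assumption on the joint density only.

It does not, even if just one face of the support is unknown. Suppose $Y$ ranges over $[0,g(X,\mathbf Z)]$. Under conditional independence $g$ does not depend on $X$, and the law of $(Y,\mathbf Z)$ has a sharp edge. A dependence on $X$ of amplitude $\varepsilon$ blurs that edge and creates information of order $\varepsilon$, rather than $\varepsilon^2$. The test must tell a blurred edge from a sharp edge that oscillates in $\mathbf Z$, without knowing where the edge lies.

**Contributions.**

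(i) We prove a lower bound for all CI tests, valid already for uniform distributions (Theorem 1). Its exponent exceeds $2$ whenever $k\ge2\gamma$.

(ii) We construct a test that matches this bound up to a constant factor, jointly in $I_{\min}$ and $\alpha$, with both density and boundary unknown (Theorem 2). It detects a blur polynomially thinner than the accuracy with which the boundary can be estimated.

(iii) We derive a lower bound for recovering a Markov equivalence class under faithfulness and the dependence gap of JGK (Theorem 3).

**Outline of the paper.** Section 2 introduces the model. Section 3 gives the lower bound and the test, and Section 4 treats causal discovery. Proofs are in Appendix A.

## Related work

**Conditional independence testing for continuous variables.** Neykov, Balakrishnan and Wasserman (2021) find minimax rates in total variation. Their continuous alternatives have conditional densities that are Hölder on a known domain, which excludes a moving jump. Moon et al. (2018) estimate divergences at the parametric rate without knowing the support. They need both densities to be bounded below on a common support, which fails here for $p$ and $p_{X,\mathbf Z}p_{Y,\mathbf Z}/p_{\mathbf Z}$.

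**Inference on support boundaries.** A $\gamma$-Hölder boundary over $k$ variables can be estimated at the rate $n^{-\gamma/(\gamma+k)}$ and no faster (Korostelev and Tsybakov, 1993). The closest work on testing is by Reiß and Wahl (2019). They find separation rates for a boundary curve in a Poisson model with known intensity and a simple null. Our null contains an unknown function of $k$ variables, and this nuisance determines the rate. In econometrics, the hypothesis that a frontier does not depend on certain covariates is called separability, and Daraio, Simar and Wilson (2018) give asymptotic tests for it. We know of no earlier minimax rate for this hypothesis.

**Sample complexity in causal discovery.** JGK give upper bounds for the PC and GS algorithms. Gao, Wang and Aragam (2025) transfer CI testing rates to poly-forests, in Bernoulli, Gaussian and smooth nonparametric models. We borrow their device of placing hard instances on disjoint blocks of variables.

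**Techniques.** Our lower bound uses the $\chi^2$ method for mixtures (Ingster and Suslina, 2003). Priors under which only close pairs of observations are informative appear in Robins et al. (2009). Our pair statistic is related to the projection estimators of Laurent (1996) and the variance estimator of Shen et al. (2020). The polynomial envelope of Lemma 2 is that of Jirak, Meister and Reiß (2014).

## 2 Background on support boundaries and conditional mutual information

### 2.1 The model

The variables $X,Y$ are scalar, $\mathbf Z$ has dimension $k$, and $d=k+2$. **Throughout, $\gamma\ge1$, and either $k\ge2$ or $k=\gamma=1$.**

**Definition 1 (Hölder class).** A function belongs to $\Sigma(s,L)$ if its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 1 (on the joint density).** We have $p=f\mathbf 1_S$, where

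- (1a) $S=\{(x,y,z):x\in[0,1],\ z\in[0,1]^k,\ 0\le y\le g(x,z)\}$, with $g\in\Sigma(\gamma,L)$ and $1/2\le g\le2$;
- (1b) $f\in\Sigma(\beta,L)$ and $f\ge p_{\min}$ on $[0,1]\times[0,2]\times[0,1]^k$.

Both $f$ and $g$ are unknown. We fix $0<p_{\min}<1<L$. Constants $c,C>0$, and those hidden in $\asymp$, depend only on $k,\gamma,\beta,L,p_{\min}$ and may change from line to line. From $n$ i.i.d. observations we test
$$H_0:\ I(X;Y\mid\mathbf Z)=0\qquad\text{against}\qquad H_1:\ I(X;Y\mid\mathbf Z)>I_{\min}.$$
The *error* of a test is the sum of its worst-case type I and type II errors.

### 2.2 The edge profile

Define the edge profile and its entropy by
$$\lambda(y,z)=\int_0^1\mathbf 1\{y\le g(x,z)\}\,dx,\qquad \mathcal E=-\iint\lambda\log\lambda\;dy\,dz .$$
Since $-\log\lambda\ge1-\lambda$,
$$\iiint|g(x,z)-g(x',z)|\,dx\,dx'\,dz=2\iint\lambda(1-\lambda)\le2\mathcal E.\tag{1}$$
Dependence inside the support is measured by
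$$\psi(x,y,z)=\frac{f(x,y,z)}{f(x,0,z)},\qquad \mathrm{osc}(p)=\sup_{S}|\psi(x,y,z)-\psi(0,y,z)|.$$

**Lemma 1.** Under Assumption 1,
$$c\iint\lambda(1-\lambda)\ \le\ I(X;Y\mid\mathbf Z)\ \le\ C\big(\mathcal E+\mathrm{osc}(p)^2\big).$$
Under $H_0$, the function $g$ does not depend on $x$, and $\mathrm{osc}(p)=0$.

**Remark 1 (What an assumption on the marginals excludes).** Suppose also that $p_{Y,\mathbf Z}\in\Sigma(\beta,L)$ on its support, with $\beta>1$. Fix $z$ and let $a=\max_xg-\min_xg$. The function
$$y\mapsto\int f\,\mathbf 1\{g<y\}\,dx=\int f\,dx-p_{Y,\mathbf Z}(y,z)$$
is $\beta$-Hölder up to $\max_xg$ and vanishes below $\min_xg$. Its value at $\max_xg$ is thus at most $Ca^\beta$. It is at least $p_{\min}a/L$, because $g$ is Lipschitz in $x$. Hence $a=0$ or $a\ge c$. By Lemma 1, either $g$ does not depend on $x$ or $I(X;Y\mid\mathbf Z)\ge c$.

So the hypothesis of JGK rules out all weak dependence through the boundary. Our results do not contradict their Corollary 2. They show what removing that hypothesis costs.

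### 2.3 Cells and local coordinates

Let $t=\log(1/\alpha)$. The critical separation will be
$$\varepsilon_n(\alpha)=n^{-\rho}\,t^{\frac{\gamma}{4\gamma+k-1}},\qquad \rho=\frac{\gamma}{\gamma+k}\cdot\frac{4\gamma+2k-1}{4\gamma+k-1}<1.$$
Both bounds use two scales $h$ and $\theta$, with $1/h$ and $1/\theta$ integers, such that
$$h\asymp n^{-\frac1{\gamma+k}},\quad \delta=h^\gamma,\quad M=h^{-k},\quad \nu=M/\delta\asymp n,\quad \tau=\theta^\gamma,\quad M\tau^4\theta^{k-1}\asymp t.\tag{2}$$
These relations give $\delta\tau\asymp\varepsilon_n(\alpha)$.

Divide $[0,1]^k$ into $M$ *cells* of side $h$. Let $\ell=\lceil\gamma\rceil-1$. Given a polynomial $\pi$ of degree at most $\ell$ on a cell, rescale the cell to $[0,1]^k$ and put
$$v=\frac{y-\pi(z)}{\delta},\qquad u_x(z)=\frac{g(x,z)-\pi(z)}{\delta}.$$
In these *local coordinates*, a Poisson process of intensity $\nu p$ has intensity $p$. Each rescaled cell is further divided into *subcubes* of side $\theta$.

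Call a function on a unit cube *regular* if its derivatives of order $\ell$ are Hölder with exponent $\gamma-\ell$ and constant $L$. Each $u_x$ is regular.

**Lemma 2 (Polynomial envelope).** Let $u$ be regular on a unit cube of dimension $k$ or $k+1$. Let $(z_i,v_i)$ be a finite Poisson process whose intensity is zero above the graph of $u$ and at least $c$ on $\{u-s\le v\le u\}$. The *envelope* is a polynomial of degree at most $\ell$ that has the smallest integral among those lying above all the points. With probability at least $1-Ce^{-cs}$, it exists and is uniformly within $C(1+s)$ of $u$.

## 3 Minimax rate for conditional independence testing

### 3.1 Lower bound

**Theorem 1 (Lower bound for all tests).** There are $c,\varsigma>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $e^{-n^\varsigma}\le\alpha\le1/10$. If $I_{\min}\le c\,\varepsilon_n(\alpha)$, every test has error greater than $\alpha$ under Assumption 1. This remains true if $p$ is known to be uniform on its support.

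The proof hides small bumps on a boundary of random height and slope. Under $H_0$ each bump has a random amplitude. Under $H_1$ the amplitude also varies with $x$, but has the same law at each $x$. Only two observations on the same bump can reveal the difference, and the random height and slope conceal which pairs these are.

### 3.2 A matching test

Fix a small $\varsigma>0$ and set
$$\Lambda=n^\varsigma,\quad A_1=\Lambda^2,\quad \eta=\Lambda^2n^{-\frac{\beta}{2\beta+d}},\quad \bar\delta=\Lambda^2n^{-\frac{\gamma}{\gamma+k+1}},\quad R=3\bar\delta/\delta.$$
The constants $J,A_0,K_1,\dots,K_4$ are chosen in the proof, and $A_2=2A_0+2$.

Take $\nu\le n/10$ in (2). By drawing Poisson sample sizes, form five independent Poisson processes $N_0,\dots,N_4$ of intensity $\nu p$. The $n$ observations suffice except with probability $e^{-cn}$.

**Preliminary estimates.** From $N_0$ compute uniform estimates $\hat g$ and $\hat f\in[p_{\min},L]$, as in Lemma 3 of the appendix. Define $\hat\psi$ from $\hat f$. In each cell, let $\pi$ be the envelope of the points $(z,y)$ of $N_1$, and use the resulting local coordinates. For $i=2,3,4$, let $\mu_i$ be the measure on $(v,z)$ that gives weight $1/\hat f$ to each point of $N_i$ in the cell. It estimates the measure $\lambda\,dv\,dz$, which we also denote by $\lambda$.

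**The overflow statistic.** For $0<a<b\le R$, let
$$V_{a,b}(\mu)=\mu\{a<v\le b\}+(b-a)-\mu\{-b\le v<-a\}.$$
Then $V_{a,b}(\lambda)=\iint(\min\{|u_x(z)|,b\}-a)_+\,dx\,dz$.

**The pair statistic.** Let $\Pi(z,z')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each subcube. For $1\le A\le A_1$, put $w=K_1A\theta$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(r)=\min\{1,w/|r|\}$. With integrals restricted to $|v|,|v'|\le4A$, set
$$U_A(\mu,\mu')=2\int\Phi'(v+4A)\,d\mu-\iint\Pi(z,z')\,\Phi''(v-v')\,d\mu\,d\mu',$$
$$T_A(\mu,\mu')=U_A(\mu,\mu')+K_2\,w\log n\cdot V_{A,2A_1}(\mu).$$

**The gate.** Split the rescaled cell into $J$ equal cubes $Q_j$, and let $Q_j^\pm=\{z\in Q_j,\ \pm v\in[A_0,A_0+1]\}$. Define
$$G(\mu)=\prod_{j=1}^J J\mu(Q_j^-)\,\big(1-J\mu(Q_j^+)\big).$$

The test rejects $H_0$ at the first of the following conditions that holds, and otherwise accepts. Sums run over the cells.

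1. Some envelope does not exist, or $\sup|\hat g-\pi|>2\bar\delta$.
2. $|\hat\psi(x,y,z)-\hat\psi(0,y,z)|>K_3\eta$ at some point with $0\le y\le\pi(z)-3\bar\delta$.
3. $\sum V_{A_1,R}(\mu_2)>M\tau/\Lambda$.
4. $\sum T_{A_1}(\mu_3,\mu_4)>K_4A_1M\tau^2$.
5. $\sum G(\mu_2)\,T_{A_2}(\mu_3,\mu_4)>K_4M\tau^2$.

Step 5 detects the thinnest blurs. It needs $\pi$ to be within $O(\delta)$ of the boundary, which can fail in a constant fraction of the cells. Under $H_0$, the gate has population value exactly zero in those cells. This avoids a logarithmic loss.

**Theorem 2 (Error of the test).** Suppose Assumption 1 holds with
$$\beta>\frac d2\max\Big\{1,\frac{\rho}{1-\rho}\Big\}.\tag{3}$$
There are $C,\varsigma>0$ and $n_0$ such that, for $n\ge n_0$, $e^{-n^\varsigma}\le\alpha\le1/10$ and $I_{\min}\ge C\varepsilon_n(\alpha)$, the test has error at most $\alpha$.

### 3.3 Consequences for sample complexity

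Solving $\varepsilon_n(\alpha)\asymp I_{\min}$ for $n$ gives the following.

**Corollary 1.** Assume (3). There is $\varsigma>0$ such that, for all small enough $I_{\min}$ and $\exp(-I_{\min}^{-\varsigma})\le\alpha\le1/10$, the least sample size at which error $\alpha$ is achievable under Assumption 1 is
$$n^*\asymp\Big(I_{\min}^{-(4\gamma+k-1)/\gamma}\,\log(1/\alpha)\Big)^{\frac{\gamma+k}{4\gamma+2k-1}}.$$

**Remark 2 (Comparison with the quadratic bound).** The exponent $1/\rho$ exceeds $2$ exactly when $k(k+\gamma-1)>\gamma(4\gamma-1)$, and in particular when $k\ge2\gamma$. In that range, (3) is the condition $\beta>d/2$ of JGK. For Lipschitz boundaries the exponent is $(k+1)(k+3)/(2k+3)$, which equals $8/5$, $15/7$ and $8/3$ for $k=1,2,3$.

**Remark 3 (Comparison with estimation).** Since $\rho>\gamma/(\gamma+k)$, the test detects dependence below the resolution at which even the null boundary can be estimated. Also, the power of $\log(1/\alpha)$ lies strictly between $1/4$ and $1/2$. More data both supplies more close pairs and narrows the strip in which they must be sought.

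## 4 Application: a lower bound for causal discovery

Let $\Delta=k+1$ and $m\ge d$. Consider distributions of $m$ variables with the following properties.

- They consist of $\lfloor m/d\rfloor$ independent blocks satisfying Assumption 1. Any remaining variables are independent and uniform.
- They are Markov and faithful to a directed acyclic graph (DAG) of maximum degree at most $\Delta$.
- Every conditional mutual information between two variables is zero or exceeds $I_{\min}$, as in Assumption 3 of JGK.

**Theorem 3 (Lower bound for causal discovery).** There are $c,\varsigma>0$ such that the following holds for small enough $I_{\min}$, $\alpha\le1/10$ and $\log(m/\alpha)\le I_{\min}^{-\varsigma}$. An algorithm that recovers the Markov equivalence class of every such distribution with probability at least $1-\alpha$ needs
$$n\ge c\Big(I_{\min}^{-(4\gamma+\Delta-2)/\gamma}\,\log(m/\alpha)\Big)^{\frac{\gamma+\Delta-1}{4\gamma+2\Delta-3}}.$$

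For Lipschitz boundaries the exponent of $1/I_{\min}$ is $\Delta(\Delta+2)/(2\Delta+1)>\Delta/2$. With assumptions on the marginals, the bound of JGK for PC has exponent $2$ for every $\Delta$.

In our construction only one edge per block is in doubt. Under (3), applying Theorem 2 to each block with error $\alpha/m$ attains the bound on that family.

## 5 Conclusion

Smoothness and positivity of the joint density do not give a dimension-free exponent for CI testing. With one unknown boundary and a sufficiently smooth density, the exponent is determined by the regularity of that boundary and the number of conditioning variables.

We have not treated $k=1$ with $\gamma>1$, or exponentially small $\alpha$. The upper bound does not cover densities rougher than (3) or supports with several unknown faces.

## A Proofs

### A.1 Proof of Lemma 1

*Lower bound.* Write $I=I(X;Y\mid\mathbf Z)$ and $q=p_{X,\mathbf Z}p_{Y,\mathbf Z}/p_{\mathbf Z}$. Assumption 1 gives $q\ge c\lambda$. By Jensen's inequality,
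$$I=\mathrm{KL}(p\|q)\ge-\log q(S)\ge q(S^c)\ge c\iint\lambda(1-\lambda).$$
Under $H_0$, equation (1) and continuity show that $g$ does not depend on $x$. Then $f=q$ on $S$, so $\psi$ does not depend on $x$ there.

*Upper bound.* Let $f_0=f(x,0,z)\psi(0,y,z)$ and $q_0=f_0\lambda$. Once normalized, $q_0$ is a conditionally independent density, and $I$ is the smallest divergence from $p$ to such a density. Applying $\log a\le a-1$ to the mass of $q_0$ gives
$$I\le\int\Big(p\log\frac p{q_0}-p+q_0\Big)=\int_S\Big(f\log\frac f{f_0}-f+f_0\Big)-\int_Sf\log\lambda+\int f_0(\lambda-\mathbf 1_S).$$
Both $f$ and $f_0$ are bounded above and below. The three terms are therefore at most $C\,\mathrm{osc}(p)^2$, $C\mathcal E$ and $C\iint\lambda(1-\lambda)\le C\mathcal E$. ∎

### A.2 Proof of Lemma 2

Split the cube into a fixed number of equal small cubes. Suppose a polynomial $q$ of degree at most $\ell$ is nonnegative somewhere in each. By equivalence of norms, $q\ge-\zeta\|q\|_\infty$ everywhere, where $\zeta\to0$ with the mesh. For a fine enough mesh,
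$$\int q\ge\int|q|-2\zeta\|q\|_\infty\ge c\|q\|_\infty .$$

With probability at least $1-Ce^{-cs}$, each small cube has a point with $v_i\ge u(z_i)-s$. Let $\pi_0$ be a Taylor polynomial of $u$, so that $|u-\pi_0|\le C_0$ for a constant $C_0$. The polynomial $\pi_0+C_0$ lies above all the points.

Let $\pi$ lie above all the points and have no larger integral. Apply the display to $q=\pi-\pi_0+C_0+s$. It gives $c\|q\|_\infty\le2C_0+s$. These polynomials $\pi$ thus form a nonempty compact set within $C(1+s)$ of $u$. ∎

### A.3 Proof of Theorem 1

*The priors.* Take $\nu\ge4n$ in (2), and use local coordinates with $\pi\equiv1$. Let $\phi:\mathbb R^k\to[0,1]$ be smooth, compactly supported in $(0,1)^k$, and equal to $1$ on $[1/4,3/4]^k$. For each subcube $F\subset[1/4,3/4]^k$, let $\phi_F$ be the copy of $\phi$ rescaled to $F$.

Under prior $i\in\{0,1\}$ the cells are independent. With probability $1/2$ a cell is *idle*, and $u_x\equiv0$. Otherwise it is *active*, and
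$$u_x(z)=c_*\Big[\phi(z)\,a(z)+\tau\sum_F\phi_F(z)\cos(\Theta_F+i\,x)\Big],\qquad a(z)=a_0+\mathbf a\cdot z-(k+2).$$
Here $(a_0,\mathbf a)$ is uniform on $[0,1]^{k+1}$, and the $\Theta_F$ are independent uniform angles. Let $p$ be uniform on the support defined by $g=1+\delta u_x$.

Fix $c_*$ small. Since $-(k+2)\le a\le-1$, we have $-1\le u_x\le0$. The bumps in $g$ have widths $h$ and $h\theta$, and heights $O(c_*h^\gamma)$ and $O(c_*(h\theta)^\gamma)$. Bumps of the same width have disjoint supports. Hence Assumption 1 holds for large $n$.

Prior $0$ is supported on $H_0$. Under prior $1$, every active cell has $\iiint|u_x-u_{x'}|\ge c\tau$. At least $M/4$ cells are active, except with probability $e^{-M/8}$. On that event, (1) and Lemma 1 give
$$I(X;Y\mid\mathbf Z)\ge c\,\delta\tau.\tag{4}$$

*Reduction to moments.* Suppose we observe a Poisson process of intensity $\nu\mathbf 1_S$. It supplies $n$ i.i.d. observations except with probability $e^{-cn}$.

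In a cell, only the window $W=\{(x,v,z):-1\le v\le0\}$ is informative, and it has volume one. Let $\mathbb Q$ be the law of the unit Poisson process on $W$. The likelihood ratios of processes with intensities $b,b':W\to[0,1]$ satisfy
$$\mathbb E_{\mathbb Q}[\mathcal L_b\mathcal L_{b'}]=\exp\int_W(1-b)(1-b').$$

Let $\mathbb P_i$ be the law of the data in $W$ under prior $i$. The idle case gives $\mathbb P_0\ge\mathbb Q/2$, and it cancels in $\mathbb P_1-\mathbb P_0$. Expanding the exponential yields
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le\frac12\sum_{j\ge1}\frac{\|D_j\|^2_{L^2(W^j)}}{j!},\qquad D_j(\xi_1,\dots,\xi_j)=(\mathbb E_1-\mathbb E_0)\prod_{l=1}^j\mathbf 1\{v_l>u_{x_l}(z_l)\}.\tag{5}$$
Here $\xi_l=(x_l,v_l,z_l)$, and $\mathbb E_i$ averages over an active cell under prior $i$.

*Bounding the moments.* Condition on $(a_0,\mathbf a)$. Call $\xi_l$ *sensitive* if $z_l$ lies in one of the subcubes $F$ and $|v_l-c_*a(z_l)|\le c_*\tau$. The indicator of any other point depends neither on the angles nor on $i$.

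The angles are independent, and $\Theta_F+x$ is uniform for each $x$. So the two conditional expectations agree unless some subcube contains two sensitive points. Therefore
$$|D_j|\le\sum_{l<l'}\Gamma(\xi_l,\xi_{l'}),$$
where $\Gamma(\xi,\xi')$ is the probability that $\xi$ and $\xi'$ are both sensitive and lie over the same subcube.

Put $r=|z-z'|$. If both points are sensitive, then
$$|\mathbf a\cdot(z-z')-(v-v')/c_*|\le2\tau .$$
This requires $|v-v'|\le C(r+\tau)$, and it has probability at most $C\tau/(r+\tau)$. Given $\mathbf a$, the height $a_0$ must also lie in an interval of length $2\tau$. Thus
$$\Gamma\le\frac{C\tau^2}{r+\tau}\,\mathbf 1\{|v-v'|\le C(r+\tau),\ r\le\sqrt k\,\theta\},$$
$$\|\Gamma\|_2^2\le C\tau^4\int_0^{\sqrt k\theta}\frac{r^{k-1}}{r+\tau}\,dr\le C\tau^4\theta^{k-1}.$$
The last step uses $k\ge2$ or $\tau=\theta$. Since $\|D_j\|_2\le j^2\|\Gamma\|_2$, equation (5) gives $\chi^2(\mathbb P_1\|\mathbb P_0)\le C\tau^4\theta^{k-1}$.

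*Completing the proof.* Choose the constant in the last relation of (2) small. By independence of the cells, the divergence between the laws of the whole data satisfies
$$1+\chi^2\le\exp(CM\tau^4\theta^{k-1})\le e^{t/4}.\tag{6}$$

Let $I_{\min}$ be smaller than the right side of (4), and suppose a test has error at most $\alpha$. For small $\varsigma$, both $e^{-cn}$ and $e^{-M/8}$ are $o(\alpha)$. The test then rejects with probability at most $2\alpha$ under prior $0$ and at least $1-2\alpha$ under prior $1$. Cauchy–Schwarz gives
$$(1-2\alpha)^2\le2\alpha(1+\chi^2)\le2\alpha^{3/4},$$
which is false for $\alpha\le1/10$. ∎

### A.4 Proof of Theorem 2

Throughout, $n$ is large and $t\le\Lambda$. An event is *negligible* if its probability is at most $n^Ce^{-c\Lambda^2}$, which is $o(\alpha)$.

*Comparing the scales.* For any fixed $C$, a small enough $\varsigma$ gives
$$\Lambda^C\theta\le1,\qquad \Lambda^C(\eta+\bar\delta)^2\le\delta\tau,\qquad \Lambda^C\eta\theta\le\tau^2,\qquad \Lambda^CR\le M\tau^2.\tag{7}$$
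It suffices to check strict inequalities between the exponents of $n$ when $\Lambda=t=1$. The first is clear. The other three follow in order:

- Condition (3) gives $2\beta/(2\beta+d)>\rho$. The inequality $2\gamma/(\gamma+k+1)>\rho$ is equivalent to $\frac{2}{\gamma+k+1}<\frac{4\gamma-1}{4\gamma+k-1}$, which follows from $\frac2{k+2}<\frac3{k+3}$.
- We have $\frac{k(2\gamma-1)}{(\gamma+k)(4\gamma+k-1)}\le\frac{2k\gamma}{(\gamma+k)(4\gamma+k)}\le\frac29<\frac14<\frac\beta{2\beta+d}$.
- We need $\frac{\gamma}{\gamma+k+1}<\frac{k(2\gamma+k-1)}{4\gamma+k-1}$. For $k\ge2$ the right side is at least $1$. For $k=\gamma=1$ this reads $1/3<1/2$.

Only finitely many powers of $\Lambda$ occur below, and they do not depend on $\varsigma$.

**Lemma 3 (Preliminary estimates).** There are estimators based on $N_0$ such that, outside a negligible event,
$$\|\hat g-g\|_\infty\le\bar\delta,\qquad\sup_S|\hat f-f|\le\eta.\tag{8}$$

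*Proof.* For $\hat g$, divide $[0,1]^{k+1}$ into cubes of side $\asymp n^{-1/(\gamma+k+1)}$ and take the envelope in each. After rescaling, apply Lemma 2 with $s=c\Lambda^2$.

For $\hat f$, attach to each $\xi=(x,y,z)$ a unit box $\Omega_\xi$. In each coordinate of $(x,z)$, its side is $[0,1]$ if that coordinate is below $1/2$, and $[-1,0]$ otherwise. In the $y$ coordinate, its side is $[0,1]$ if $y<1/4$, and $[-dL-1,-dL]$ otherwise. With $b=n^{-1/(2\beta+d)}$, the Lipschitz bound on $g$ gives $\xi+b\Omega_\xi\subset S$ for all $\xi\in S$.

On each of these finitely many boxes, fix a smooth kernel $K_\Omega$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. A bump function times a suitable polynomial will do. Let $\hat f(\xi)$ be
$$\frac1{\nu b^d}\sum_{\xi'\in N_0}K_{\Omega_\xi}\Big(\frac{\xi'-\xi}{b}\Big),$$
clipped to $[p_{\min},L]$.

Before clipping, the bias on $S$ is $O(b^\beta)$. By Bernstein's inequality, outside a negligible event the stochastic error of each kernel is $O(\Lambda b^\beta)$ on a grid of mesh $n^{-3}$. When $N_0$ has at most $n$ points, this error is $Cb^{-d-1}$-Lipschitz in $\xi$. The bound therefore holds everywhere. ∎

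*A property of regular functions.* Subtracting a Taylor polynomial and using equivalence of norms shows that a regular $u$ satisfies
$$\mathrm{Lip}(u)\le C(1+\|u\|_\infty).\tag{9}$$
We can therefore fix $J$ so that
$$\|u\|_\infty\ge1\ \Longrightarrow\ \text{on some }Q_j,\ u\text{ has constant sign and }|u|\ge\|u\|_\infty/2.\tag{10}$$

*The population statistic.* Write $T_A(\lambda)=T_A(\lambda,\lambda)$. In each cell define
$$e^\circ=-\iint\lambda\log\lambda\;dv\,dz,\qquad e=-\iint_{|v|\le A_1}\lambda\log\lambda\;dv\,dz.$$
The number $e^\circ$ does not depend on $\pi$, and $\mathcal E=(\delta/M)\sum e^\circ$.

**Lemma 4.** For large enough $K_1,K_2$, the following hold for every $\pi$ and $1\le A\le A_1$.

(a) If $u_x=u$ for all $x$ and $\|u\|_\infty\le A$, then $T_A(\lambda)\le C\tau^2$.

(b) In all cases, $T_A(\lambda)\ge cA\tau\,(e-2A\tau)_+$.

*Proof.* For $r,r'\in[-4A,4A]$, direct integration gives
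$$\Phi(r-r')=\Phi(r+4A)+\Phi(r'+4A)-\int_{-4A}^r\int_{-4A}^{r'}\Phi''(v-v')\,dv'\,dv.$$
The kernel $\Pi$ is symmetric and satisfies $\int\Pi(z,z')\,dz'=1$. It is $O(\theta^{-k})$, and vanishes unless $z,z'$ share a subcube. With $\bar u_x$ denoting $u_x$ clipped to $[-4A,4A]$, it follows that
$$U_A(\lambda,\lambda)=\int\Pi(z,z')\,\Phi\big(\bar u_x(z)-\bar u_{x'}(z')\big)\,dz\,dz'\,dx\,dx'.\tag{11}$$

Call $x$ *tame* if $\|u_x\|_\infty\le4A$. By (9), such a $u_x$ varies by at most $CA\theta=Cw/K_1$ on a subcube.

For (a), all relevant arguments of $\Phi$ in (11) lie in $[-w,w]$, where $\Phi(r)=r^2/2$. The overflow term is zero. Taylor approximation on the subcubes then gives $T_A(\lambda)=\|u-\Pi u\|_2^2\le C\theta^{2\gamma}$.

For (b), let $\Psi_s(r)=s|r|\log(1+|r|/s)$. This function increases in $s$ and in $|r|$. For $|r|>w$ we have $\Phi(r)=w^2/2+w|r|\log(|r|/w)$, so $\Phi\asymp\Psi_w$. Put $s=A\tau\le w$, and let $\tilde u_x$ be $u_x$ clipped to $[-A_1,A_1]$. We first show that
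$$T_A(\lambda)\ge c\iiint\Psi_s\big(\tilde u_x(z)-\tilde u_{x'}(z)\big)\,dx\,dx'\,dz.\tag{12}$$

*Tame pairs.* Let $x,x'$ be tame, write $u=u_x$ and $u'=u_{x'}$, and fix a subcube $F$. We claim that
$$\iint_{F^2}\Pi(z,z')\,\Phi(u(z)-u'(z'))\ge\frac12\int_F\Phi(u-u').\tag{13}$$
If all arguments on the left lie in $[-w,w]$, the left side equals
$$\tfrac12\|\Pi(u-u')\|^2+\tfrac12\|u-\Pi u\|^2+\tfrac12\|u'-\Pi u'\|^2\ge\tfrac14\|u-u'\|^2,$$
with norms in $L^2(F)$. This is (13).

Otherwise some argument has absolute value $r_0>w$, and all of them have absolute value $r_0(1+O(1/K_1))$. Concavity of $\Phi'$ on $[0,\infty)$ gives $r\Phi'(r)\le2\Phi(r)$. So all values of $\Phi$ in (13) equal $\Phi(r_0)(1+O(1/K_1))$. Both integrals then equal $|F|\Phi(r_0)(1+O(1/K_1))$, and (13) holds for large $K_1$.

Since $|\tilde u_x-\tilde u_{x'}|\le|u_x-u_{x'}|$, the tame pairs in (11) dominate their share of (12).

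*Other pairs.* Let $\omega$ be the measure of the set of $x$ that are not tame, and let $V=V_{A,2A_1}(\lambda)$. By (10), $V\ge A\omega/J$. Pairs involving such an $x$ contribute to (11) at least
$$-C\omega\,\Phi(8A)\ge-C\omega Aw\log n\ge-CVw\log n.$$
Also,
$$\Psi_s(\tilde u_x-\tilde u_{x'})\le Cw\log n\,\big[2A+(|\tilde u_x|-A)_++(|\tilde u_{x'}|-A)_+\big].$$
So these pairs contribute at most $CVw\log n$ to the integral in (12). For large $K_2$, the overflow term $K_2Vw\log n$ covers both amounts. This proves (12), and in particular $T_A(\lambda)\ge0$.

*From (12) to the entropy.* We use the elementary bounds
$$-\lambda\log\lambda\le1-\lambda,\qquad-\lambda\log\lambda\le\lambda\log(1/a)+a\quad(a>0).\tag{14}$$
Fix $z$ and $x'$, and let $v_0=\tilde u_{x'}(z)$. Apply the first bound for $v<v_0$, together with $|r|\le s+2\Psi_s(r)/s$. Apply the second for $v>v_0$, with $a=(1+(v-v_0)/s)^{-2}$. Integrating in $v$ gives
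$$-\int_{-A_1}^{A_1}\lambda\log\lambda\,dv\le2s+\frac2s\int\Psi_s(\tilde u_x(z)-v_0)\,dx.$$
Integrating over $z$ and $x'$ shows that the integral in (12) is at least $s(e-2s)/2$. ∎

**Lemma 5 (Concentration).** Condition on $N_0,N_1$. Suppose that (8) holds and Step 1 does not reject. With probability at least $1-\alpha/4$, the sums in Steps 3, 4 and 5 differ from their values at $\mu_2=\mu_3=\mu_4=\lambda$ by at most $M\tau/\Lambda$, $CA_1M\tau^2$ and $CM\tau^2$, respectively.

*Proof.* We have $|u_x|\le R$, and the strip $|v|\le R$ lies above $y=0$. In this strip each $\mu_i$ has mean density $\lambda+O(\eta)$. The weights and the Poisson intensities are bounded.

For Step 3, the bias is $O(MR\eta)$. By Bernstein's inequality, the fluctuation is $O(\Lambda\sqrt{MR})$ outside a negligible event. Both are $o(M\tau/\Lambda)$ by (7).

Now consider $T=T_A(\mu_3,\mu_4)$ in one cell. The kernel $\mathcal K=\Pi(z,z')\Phi''(v-v')$, restricted to $|v|,|v'|\le4A$, satisfies
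$$\|\mathcal K\|_2^2\le CAw\theta^{-k},\qquad\sup_{v,z}\iint|\mathcal K|\,dv'\,dz'\le Cw\log n.$$
The linear terms of $T$ have integrands $O(w\log n)$ on a set of volume $O(A_1)$. Hence
$$|T_A(\lambda)|\le\Lambda^C\theta,\qquad|\mathbb ET-T_A(\lambda)|\le\Lambda^C\eta\theta\le\tau^2.$$
The variance formula for Poisson integrals, applied to $\mu_3$ and then to $\mu_4$, gives
$$\mathbb ET^2\le C\|\mathcal K\|_2^2+\Lambda^C\theta^2\le CA^2\theta^{1-k}.$$

The factors of $G(\mu_2)$ involve disjoint sets and are independent. Thus $\mathbb EG(\mu_2)=G(\lambda)+O(\eta)$ and $\mathbb EG(\mu_2)^2\le C$. Moreover $0\le G(\lambda)\le1$, and $G(\mu_2)$ is independent of $T$.

It follows that each summand in Steps 4 and 5 has mean within $C\tau^2$ of its population value. Its second moment is at most $CA^2\theta^{1-k}$, with $A=A_1$ or $A=A_2$.

Set a summand to zero if any of $N_2,N_3,N_4$ has more than $\Lambda^3$ points in its cell with $|v|\le4A_1$. This alters the sums only on a negligible event. By Cauchy–Schwarz, it changes each mean by at most $\tau^2$. The modified summands are independent and bounded by $\Lambda^C\theta^{-k}$. With probability at least $1-\alpha/10$, Bernstein's inequality bounds the fluctuation of either sum by
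$$C\Big(A\sqrt{tM\theta^{1-k}}+t\Lambda^C\theta^{-k}\Big)\le CM\tau^2\big(A+\Lambda^C\theta^{2\gamma-1}\big)\le CAM\tau^2.$$
Here we used (2) and (7). ∎

*Type I error.* Under $H_0$, we have $u_x=u$ in each cell. By Lemmas 2 and 3, outside a negligible event, (8) holds and $\|u\|_\infty\le A_1$ in every cell. Then Step 1 does not reject.

The points examined in Step 2 lie in $S$, and $\mathrm{osc}(p)=0$. So Step 2 does not reject if $K_3$ is large.

In every cell, $V_{A_1,R}(\lambda)=0$, and $T_{A_1}(\lambda)\le C\tau^2$ by Lemma 4(a). For Step 5 there are two cases.

- If $\|u\|_\infty\le A_2$, then $G(\lambda)T_{A_2}(\lambda)\le C\tau^2$ by Lemma 4(a).
- If $\|u\|_\infty>A_2$, then by (10) either $\lambda=1$ on some $Q_j^+$ or $\lambda=0$ on some $Q_j^-$. Thus $G(\lambda)=0$.

By Lemma 5, for large $K_4$ the type I error is at most $\alpha/4+o(\alpha)$.

*Type II error.* Suppose $I(X;Y\mid\mathbf Z)\ge K\delta\tau$ for a large constant $K$. We work on the event that (8) holds, Steps 1–3 do not reject, and the conclusions of Lemma 5 hold. We show that Step 4 or Step 5 rejects, outside a negligible event.

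Every point of $S$ is within $6\bar\delta$ of the region examined in Step 2, and $\psi$ is Lipschitz. So $\mathrm{osc}(p)\le C(\eta+\bar\delta)$. Lemma 1 and (7) give
$$\sum e^\circ\ge cKM\tau.\tag{15}$$
Step 3 gives $\sum V_{A_1,R}(\lambda)\le2M\tau/\Lambda$. Apply the first bound of (14) for $v<-A_1$, and the second with $a=1/n$ for $v>A_1$. This yields
$$\sum(e^\circ-e)\le\frac{2M\tau\log n}{\Lambda}+\frac{MR}{n}\le M\tau.\tag{16}$$

Call a cell *narrow* if $e^\circ\le c_0$, for a small constant $c_0$ fixed below, and *wide* otherwise. This classification is deterministic. One of the two kinds carries at least half of $\sum e^\circ$.

*Case 1: the wide cells carry half.* In these cells $2A_1\tau\le e^\circ/2$, because $A_1\tau\to0$. Lemma 4(b), (15) and (16) give
$$\sum T_{A_1}(\lambda)\ge cA_1\tau\Big(\frac12\sum_{\rm wide}e^\circ-M\tau\Big)\ge(cK-C)A_1M\tau^2.$$
For large $K$, Step 4 rejects.

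*Case 2: the narrow cells carry half.* In a narrow cell, (1) provides a deterministic $x_0$ with
$$\iint|u_x-u_{x_0}|\,dx\,dz\le2c_0.$$
In this cell, couple $N_1$ with a Poisson process of intensity $\nu f\,\mathbf 1\{0\le y\le g(x_0,z)\}$. The two coincide with probability at least $1-2Lc_0$.

Choose $A_0$ by Lemma 2 so that the envelope of the second process is within $A_0\delta$ of $g(x_0,\cdot)$ with probability at least $3/4$. Call the cell *located* if $\pi$ exists and $\|u_{x_0}\|_\infty\le A_0$. For small $c_0$, each narrow cell is located with probability at least $1/2$, independently of the others.

In a located cell, $\lambda$ is within $2c_0$ of $\mathbf 1\{v\le u_{x_0}(z)\}$ in $L^1$. Hence
$$G(\lambda)\ge(1-2Jc_0)^{2J}\ge1/2$$
for small $c_0$. By (7), $M\tau\ge\Lambda^2$. So, outside a negligible event, Chernoff's bound and (15) give
$$\sum_{\rm located}e^\circ\ge\frac14\sum_{\rm narrow}e^\circ.$$
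All the terms $G(\lambda)T_{A_2}(\lambda)$ are nonnegative. Lemma 4(b), (15) and (16) therefore yield
$$\sum G(\lambda)T_{A_2}(\lambda)\ge c\tau\sum_{\rm located}(e-2A_2\tau)\ge(cK-C)M\tau^2.$$
For large $K$, Step 5 rejects.

The type II error is thus also at most $\alpha/4+o(\alpha)$. Since $\delta\tau\asymp\varepsilon_n(\alpha)$, the theorem follows. ∎

### A.5 Proof of Theorem 3

*A faithful block.* For a small constant $\kappa>0$, let
$$f_*(x,y,z)=\exp\Big\{\kappa\Big[(x+y)\sum_jz_j+\sum_{j<l}z_jz_l\Big]\Big\}.$$
First normalize $f_*$ on the unit cube. Then $X$ and $Y$ are independent given $\mathbf Z$. No other conditional independence holds between two variables:

- Every pair other than $(X,Y)$ has conditional covariance $\kappa/144+O(\kappa^2)>0$, given any set of other variables.
- Given $\mathbf Z$, the variables $X$ and $Y$ have a common mean that is strictly increasing in $\sum_jZ_j$. Given a proper subset of $\mathbf Z$, their covariance is the conditional variance of that mean, which is positive.

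Now let $p\propto f_*\mathbf 1_S$, with $S$ drawn from either prior of Section A.3. Assumption 1 holds for small $\kappa$ and large $n$.

As $n\to\infty$, all marginal densities stay bounded and converge in $L^1$ to those on the unit cube, uniformly over the priors. Their entropies therefore converge. So every conditional mutual information between two variables, except $I(X;Y\mid\mathbf Z)$, is bounded below by a positive constant.

Under prior $0$, the block is Markov and faithful to the DAG that is complete on $\mathbf Z$ and has arrows from every $Z_j$ to $X$ and to $Y$. Under prior $1$, (4) holds except with probability $e^{-M/8}$. The block is then faithful to the complete DAG obtained by adding $X\to Y$. Both graphs have maximum degree $k+1$, and the dependence gap holds when $I_{\min}<c\delta\tau$.

*Many blocks.* Let $B=\lfloor m/d\rfloor$, and take $t=\log(B/\alpha)\asymp\log(m/\alpha)$ in (2). Under the first joint prior, all blocks are drawn independently from prior $0$. Under the second, one uniformly chosen block is drawn from prior $1$ instead. The resulting Markov equivalence classes differ.

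Give the algorithm an independent Poisson process of intensity $\nu\mathbf 1_S$ for each block. Thinning with retention probability $f_*/\max f_*$ supplies $n$ observations of all the blocks, except with probability $Be^{-cn}=o(\alpha)$.

The likelihood ratio between the two mixtures is an average of $B$ block likelihood ratios. Under the first mixture these are independent with mean one. By (6),
$$\chi^2\le B^{-1}(B/\alpha)^{1/4}\le\alpha^{-1/4}.$$
As in Section A.3, a successful algorithm would force $(1-2\alpha)^2\le2\alpha(1+\alpha^{-1/4})$. This is false for $\alpha\le1/10$.

Recovery is therefore impossible when $I_{\min}\le c\,\varepsilon_n(\alpha/B)$. Solving for $n$ and substituting $k=\Delta-1$ completes the proof. ∎
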